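\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assm}{Assumption}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\what}{\hat{\mathbf{w}}}
\newcommand{\res}{\boldsymbol{\rho}}
\newcommand{\step}{\boldsymbol{\Delta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A Short Proof of the Implicit Bias of\\ Gradient Descent on Separable Data}
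\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soudry, Hoffer, Nacson, Gunasekar and Srebro proved that gradient descent on linearly separable data, with a smooth and exponentially tailed loss, stays within $O(\log\log t)$ of $\what\log t$, where $\what$ is the hard margin SVM solution. For almost all datasets it stays within a bounded distance. We give a short, elementary proof of this entire theorem, including non-convex losses and degenerate datasets. Both bounds come from one inequality, for the distance from a shifted residual to a ball in a subspace spanned by support vectors. The proof needs the tail to be exponential only up to constant factors. As a result, it also applies to the cross-entropy loss on every separable multi-class dataset.
\end{abstract}

\section{Introduction}

When many predictors fit the training data, the optimization algorithm decides which one is learned. A basic example is unregularized logistic regression on separable data. Here the gradient descent iterates $\w(t)$ diverge, and \citet{soudry} determined how: $\w(t)=\what\log t+\res(t)$, where $\what$ is the $L_2$ max margin vector. The residual $\res(t)$ is always $O(\log\log t)$, and it is bounded for almost all datasets.

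Their proof is short for gradient flow on the exp-loss with generic data. Two features of the full statement make it long. First, the loss is only approximately exponential, and the approximation error must be tracked through a case analysis. Second, some support vectors may have zero dual variables. They handle this with a recursion over SVM problems and an expansion of $\w(t)$ in iterated logarithms. The later analyses that we know of either give weaker conclusions or restrict the loss or the data. Is such an accurate description of the iterates needed just to bound the residual?

In this paper, we show that it is not. Instead of the distance from the residual to a carefully chosen point, we track its distance to a large ball in a subspace. This makes constant factors in the gradient irrelevant. Instead of computing the lower order terms of $\w(t)$, we insert a single $\log\log t$ term, which only has to be large enough. One argument then covers all losses and all datasets in the theorem. The complete proof consists of Lemma~\ref{lem:descent} and Appendix~\ref{app:proof}. It uses only textbook facts: the descent inequality for smooth functions, the KKT conditions, separation of convex sets, and Fubini's theorem.

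\section{Main Results}

We use the setting of \citet{soudry}. The labels are absorbed into the data points $\x_1,\dots,\x_N\in\mathbb{R}^d$. These are the columns of a matrix $\X$ with largest singular value $\sigma_{\max}(\X)$. The objective is $\cL(\w)=\sum_{n=1}^N\ell(\w^\top\x_n)$.

\begin{assm}\label{as:sep}
Some $\w_*$ satisfies $\w_*^\top\x_n>0$ for all $n$.
\end{assm}

\begin{assm}\label{as:loss}
The loss $\ell$ is positive and differentiable, and $\ell'$ is negative and $\beta$-Lipschitz. Both $\ell(u)$ and $\ell'(u)$ tend to $0$ as $u\to\infty$, and $\limsup_{u\to-\infty}\ell'(u)<0$.
\end{assm}

The loss may be non-convex. The max margin vector and the set of support vectors are
\begin{equation}\label{eq:svm}
\what=\operatorname*{argmin}_{\w\in\mathbb{R}^d}\norm{\w}^2\ \text{ s.t. }\ \forall n:\ \w^\top\x_n\ge1,
\qquad \cS=\{n:\what^\top\x_n=1\}.
\end{equation}
By the KKT conditions, there are dual variables $\alpha_n\geq 0$, not necessarily unique, with
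\begin{equation}\label{eq:kkt}
\what=\sum_{n\in\cS}\alpha_n\x_n .
\end{equation}
We call the dataset \emph{non-degenerate} if they can be chosen positive for all $n\in\cS$. We write gradient descent with stepsize $\eta>0$ as
\begin{equation}\label{eq:gd}
\step(t):=\w(t+1)-\w(t)=\sum_{n=1}^N g_n(t)\,\x_n,
\qquad g_n(t)=-\eta\,\ell'\big(\w(t)^\top\x_n\big)>0 .
\end{equation}
As in the original proof, the first step is the standard descent argument.

\begin{lem}\label{lem:descent}
Under Assumptions \ref{as:sep} and \ref{as:loss}, if $\eta<2\beta^{-1}\sigma_{\max}^{-2}(\X)$, then $\sum_t\norm{\step(t)}^2<\infty$, and $\w(t)^\top\x_n\to\infty$ for every $n$.
\end{lem}

\begin{proof}
Since $\nabla\cL$ is $\beta\sigma_{\max}^2(\X)$-Lipschitz,
\[
\cL(\w(t+1))\le\cL(\w(t))-\Big(\frac1\eta-\frac{\beta\sigma_{\max}^2(\X)}{2}\Big)\norm{\step(t)}^2 .
\]
Summing over $t$ and using $\cL>0$ gives the first claim. Hence $0<g_n(t)\le\what^\top\step(t)\to0$. By Assumption~\ref{as:loss}, $-\ell'$ is bounded away from zero on every half-line $(-\infty,b]$, and the second claim follows.
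\end{proof}

To locate $\w(t)$, we also need to know how fast the derivative decays.

\begin{defn}\label{def:tail}
A function $f$ has an \emph{exponential tail} if
\[
0<\liminf_{u\to\infty}e^uf(u)\le\limsup_{u\to\infty}e^uf(u)<\infty .
\]
\end{defn}

\begin{assm}\label{as:tail}
The function $-\ell'$ has an exponential tail.
\end{assm}

This is weaker than the \emph{tight} exponential tail of \citet{soudry}, which requires $-e^u\ell'(u)$ to converge exponentially fast to a positive constant.\footnote{Like them, we normalize the decay rate to $1$. For a tail $e^{-au}$, use the loss $\ell(u/a)$ and the data $a\x_n$. This changes neither the iterates nor the stepsize condition.} Under Assumption~\ref{as:tail}, Lemma~\ref{lem:descent} shows that each positive sequence $g_n(t)e^{\w(t)^\top\x_n}$ has a positive lower limit and a finite upper limit. So there are constants $c,C>0$ such that
\begin{equation}\label{eq:weights}
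\forall n,t:\qquad c\,e^{-\w(t)^\top\x_n}\le g_n(t)\le C\,e^{-\w(t)^\top\x_n}.
\end{equation}
The proof makes no further use of the loss. The following is Theorem 3 of \citet{soudry}, with the weaker tail assumption.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:sep}--\ref{as:tail} hold and let $\eta<2\beta^{-1}\sigma_{\max}^{-2}(\X)$. From any $\w(0)$, the iterates of eq.~\ref{eq:gd} satisfy
\[
\w(t)=\what\log t+\res(t),\qquad \norm{\res(t)}=O(\log\log t),
\]
and hence $\w(t)/\norm{\w(t)}\to\what/\norm{\what}$. If the dataset is non-degenerate, then $\res(t)$ is bounded. All separable datasets outside a set of Lebesgue measure zero are non-degenerate.
\end{thm}

\paragraph{Proof Sketch (full proof in Appendix~\ref{app:proof})}
Let $\cA$ be the set of support vectors that can have a positive dual variable, and let $V$ be their span. There is a vector $\z\perp V$ with $\z^\top\x_n\ge2$ on the remaining support vectors. We compare $\w(t)$ with
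\[
\q(t)=\what\log t+\z\log\log t .
\]
Along this path, $e^{-\q(t)^\top\x_n}$ equals $1/t$ for $n\in\cA$, and is summable in $t$ for every other point.

Consider $\rv(t)=\w(t)-\q(t)$. For $n\in\cA$, the reference path moves along $\x_n$ at a rate of about $\alpha_n/t$, while gradient descent does so at a rate of order $e^{-\rv(t)^\top\x_n}/t$. So if the component of $\rv(t)$ in $V$ is large, these points pull it back, whatever the constants in eq.~\ref{eq:weights}. If that component is small, they may push either way. We therefore measure the distance from $\rv(t)$ to a large ball \emph{in $V$}, on which such pushes have no first order effect. The points outside $\cA$ add a summable amount to the squared distance. What remains is the motion of $\z\log\log t$, whose total length is $O(\log\log t)$.

\paragraph{Degenerate and Non-Degenerate Data}
The two cases differ only in whether $\z=0$. In \citet{soudry} they have separate proofs. Their Appendices A and B treat generic data, using an offset $\tilde\w$ that solves $\eta e^{-\tilde\w^\top\x_n}=\alpha_n$ and a case analysis of the tail errors. Their Appendix C treats all data. It constructs a sequence of projected SVM problems and two families of correction vectors, each with its own existence and uniqueness proof, and then runs a second case analysis. We keep their plan of subtracting a reference path and telescoping a squared distance, and their use of $ue^{-u}\le1$ for non-support vectors. We need none of the constructions or tail error estimates just listed. Their longer route does yield more than Theorem~\ref{thm:main}, namely all the unbounded terms of $\res(t)$ (their Theorem 13). We do not reprove that refinement.

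\paragraph{Other Analyses}
\citet{ji2018} prove convergence in direction on all separable datasets for the logistic and exp-losses, at the slower rate $O(\sqrt{\log\log t/\log t})$. \citet{ji2020} identify the limit direction for general convex losses through the regularization path, without a rate. \citet{ji2021} give a primal-dual analysis for a class of convex losses. For the exp-loss and almost all datasets, they also bound the component of $\w(t)$ orthogonal to $\what$. \citet{wu2023} bound this component for the logistic loss with any stepsize, when the data are non-degenerate and spanned by the support vectors. The last two works are the closest to ours, as both exploit the restoring effect of support vectors with positive dual variables. None of these results gives the $O(\log\log t)$ residual on degenerate data.

\paragraph{Sources of the Tools}
The existence of $\z$ is a classical theorem of the alternative \citep{tucker}, and \citet{ji2018,ji2021} use the same kind of splitting of the data. Bounding the distance to a convex set by reusing the previous nearest point is the device behind the approachability theorem of \citet{blackwell}. Our contribution is the choice of the convex set and of the reference path.

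\section{Implications: Rates and the limit of the residual}

Nonzero vectors satisfy $\big\lVert\mathbf a/\norm{\mathbf a}-\mathbf b/\norm{\mathbf b}\big\rVert\le2\norm{\mathbf a-\mathbf b}/\norm{\mathbf b}$. Theorem~\ref{thm:main} therefore gives the directional rate of \citet{soudry},
\[
\norm{\frac{\w(t)}{\norm{\w(t)}}-\frac{\what}{\norm{\what}}}\le\frac{2\norm{\res(t)}}{\norm{\what}\log t}=O\Big(\frac{\log\log t}{\log t}\Big),
\]
which becomes $O(1/\log t)$ for non-degenerate data. Their Theorem 4 identifies the limit of the residual when the support vectors span the data. This also follows from boundedness, and the spanning condition is not needed.

\begin{cor}
In Theorem~\ref{thm:main}, suppose that the dataset is non-degenerate and that $-e^u\ell'(u)\to1$ as $u\to\infty$. Then $\res(t)$ converges to a vector $\tilde\w$ such that $\alpha_n=\eta e^{-\tilde\w^\top\x_n}$ solves eq.~\ref{eq:kkt}.
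\end{cor}

\begin{proof}
Let $\vv(t)$ be the orthogonal projection of $\res(t)$ onto $V=\operatorname{span}\{\x_n:n\in\cS\}$. Since $\res(t)$ is bounded, there is $\theta>1$ with $g_n(t)=O(t^{-\theta})$ for all $n\notin\cS$. Hence $\res(t)-\vv(t)$ converges, and
\[
\vv(t+1)=\vv(t)-t^{-1}\nabla F(\vv(t))+o(t^{-1}),\qquad
F(\vv)=\what^\top\vv+\eta\sum_{n\in\cS}e^{-\vv^\top\x_n}.
\]
Expanding $\what$ with positive dual variables shows that $F$ is coercive on $V$, so it has a minimizer $\vv_*$ there. On bounded subsets of $V$, the Hessian of $F|_V$ lies between two positive multiples of the identity. Thus, for some $\kappa>0$ and all large $t$,
\[
\norm{\vv(t+1)-\vv_*}\le(1-\kappa/t)\norm{\vv(t)-\vv_*}+o(1/t).
\]
Since $\sum_t1/t=\infty$, we get $\vv(t)\to\vv_*$. The equation $\nabla F(\vv_*)=0$ is the stated condition on $\tilde\w$.
\end{proof}

\section{Extensions}

The core of the proof, Lemma~\ref{lem:core} below, uses only eq.~\ref{eq:weights} and the square summability of the steps. We check these two conditions in two further settings.

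\subsection{Multi-Class Classification}

Let $y_n\in\{1,\dots,K\}$, and stack the class predictors into $\w\in\mathbb{R}^{Kd}$. For $k\ne y_n$, put $\tilde\x_{n,k}=(\mathbf e_{y_n}-\mathbf e_k)\otimes\x_n$, where $\mathbf e_k$ is the $k$-th standard basis vector of $\mathbb{R}^K$. The cross-entropy loss is
\[
\cL=\sum_{n=1}^N\cL_n,\qquad \cL_n(\w)=\log\Big(1+\sum_{k\ne y_n}e^{-\w^\top\tilde\x_{n,k}}\Big).
\]
Separability, non-degeneracy and $\what$ now refer to the points $\tilde\x_{n,k}$, so eq.~\ref{eq:svm} is the $K$-class SVM.

\begin{cor}
For every separable multi-class dataset, every $\eta<2\sigma_{\max}^{-2}(\X)$ and every $\w(0)$, gradient descent on the cross-entropy loss satisfies $\w(t)=\what\log t+O(\log\log t)$. The residual is bounded if the dataset is non-degenerate.
\end{cor}

\begin{proof}
The Hessian of log-sum-exp has norm at most $1$, so $\nabla\cL$ is $\sigma_{\max}^2(\X)$-Lipschitz. As in Lemma~\ref{lem:descent}, the loss decreases and the steps are square summable. The coefficient of $\tilde\x_{n,k}$ in step $t$ is $\eta e^{-\cL_n(\w(t))}e^{-\w(t)^\top\tilde\x_{n,k}}$. So eq.~\ref{eq:weights} holds with $c=\eta e^{-\cL(\w(0))}$ and $C=\eta$, and Lemma~\ref{lem:core} applies.
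\end{proof}

Theorem 7 of \citet{soudry}, in its corrected arXiv form, and its extension to other losses by \citet{ravi} assume that the multi-class equation for $\tilde\w$ has a solution. That assumption implies non-degeneracy. We do not claim that almost all multi-class datasets are non-degenerate: the points $\tilde\x_{n,k}$ cannot be varied independently, so our measure zero argument does not apply to them.

\subsection{The exp-loss and large stepsizes}

The exp-loss is not globally smooth, and \citet{soudry} include it by restricting the stepsize in terms of $\cL(\w(0))$. The usual local descent estimate (see, \emph{e.g.}, \citealp{ji2018}) covers this case. It also covers the logistic loss with any stepsize, because that loss eventually decreases monotonically, as first shown by \citet{wu2024}. Let $D=\max_n\norm{\x_n}$.

\begin{cor}
On separable data, the conclusions of Theorem~\ref{thm:main} hold for $\ell(u)=e^{-u}$ if $\eta D^2\cL(\w(0))\le1$, and for $\ell(u)=\log(1+e^{-u})$ with every $\eta>0$.
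\end{cor}

\begin{proof}
Both losses satisfy $|\ell'|\le\ell$ and $\ell''\le\ell$, so $\ell''(u+s)\le e^{|s|}\ell(u)$. Integrating twice gives $\ell(u+s)\le\ell(u)+s\ell'(u)+\frac34s^2\ell(u)$ for $|s|\le1$. If $\eta D^2\cL(\w(t))\le1$, then $|\step(t)^\top\x_n|\le1$ for all $n$, and so
\[
\cL(\w(t+1))\le\cL(\w(t))-\norm{\step(t)}^2/(4\eta).
\]
Once this condition holds it persists, and the rest of the proof of Theorem~\ref{thm:main} is unchanged.

For the logistic loss, the classical perceptron argument shows that the condition is reached. We have $g_n(t)\le\eta$ and $g_n(t)\w(t)^\top\x_n\le\eta$, so $\norm{\w(t)}^2=O(t)$. Hence $\sum_{\tau<t}\sum_ng_n(\tau)\le\what^\top(\w(t)-\w(0))=O(\sqrt t)$. Along some subsequence, therefore, $\sum_ng_n(t)\to0$, and so $\cL(\w(t))\to0$.
\end{proof}

\section{Summary}

The theorem of \citet{soudry} follows from three observations:
\begin{enumerate}
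\item The steps of gradient descent are square summable, and they weight each point by $e^{-\w(t)^\top\x_n}$ up to constant factors.
\item Support vectors with positive dual variables never push the shifted residual away from a large ball in their span.
\item Shifting by $\z\log\log t$ makes the effect of all other points summable, at a cost of $O(\log\log t)$. Almost all datasets need no shift.
\end{enumerate}

\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use two lemmas, proved in Sections \ref{app:split} and \ref{app:core}. The first concerns only the data.

\begin{lem}\label{lem:split}
For every separable dataset there are a set $\cA\subseteq\cS$, numbers $\alpha_n>0$ for $n\in\cA$, and a vector $\z$, such that
\[
\what=\sum_{n\in\cA}\alpha_n\x_n,\qquad
\forall n\in\cA:\ \z^\top\x_n=0,\qquad
\forall n\in\cS\setminus\cA:\ \z^\top\x_n\ge2 .
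\]
For non-degenerate datasets we can take $\z=0$. The degenerate datasets have measure zero.
\end{lem}

\begin{lem}\label{lem:core}
Fix a separable dataset and $\cA,\alpha_n,\z$ as in Lemma~\ref{lem:split}. Let $\w(t)$ be any sequence whose steps $\step(t)=\sum_ng_n(t)\x_n$ satisfy eq.~\ref{eq:weights} and $\sum_t\norm{\step(t)}^2<\infty$. Then
\[
\norm{\w(t)-\what\log t}\le3\norm{\z}\log\log t+O(1).
\]
\end{lem}

Gradient descent satisfies the hypotheses of Lemma~\ref{lem:core}, by Lemma~\ref{lem:descent} and eq.~\ref{eq:weights}. This gives both bounds on $\res(t)$. In particular $\w(t)/\log t\to\what\neq0$, which gives the limit direction and proves Theorem~\ref{thm:main}.

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

Choose dual variables in eq.~\ref{eq:kkt} with as many positive entries as possible. Let $\cA$ index these entries, and let $V=\operatorname{span}\{\x_n:n\in\cA\}$. If the dataset is non-degenerate, then $\cA=\cS$ and we take $\z=0$.

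Otherwise, let $H$ be the convex hull of $\{\x_n:n\in\cS\setminus\cA\}$. Suppose that a convex combination $\sum_{n\in\cS\setminus\cA}\lambda_n\x_n$ equals some $\sum_{n\in\cA}\gamma_n\x_n$. Then, for small $\epsilon>0$,
\[
\what=\sum_{n\in\cA}(\alpha_n-\epsilon\gamma_n)\x_n+\sum_{n\in\cS\setminus\cA}\epsilon\lambda_n\x_n
\]
has more positive coefficients, a contradiction. So the compact convex set $H$ is disjoint from the subspace $V$. By strict separation, some linear functional vanishes on $V$ and is positive on $H$. Rescaling it gives $\z$.

For the last claim, let $\X_\cA$ have columns $\x_k$, $k\in\cA$. Since $\what\in V$ and $\X_\cA^\top\what=\mathbf 1$, we have $\what=(\X_\cA^\top)^\dagger\mathbf 1$, where $\dagger$ is the pseudoinverse. A degenerate dataset therefore satisfies $\x_n^\top(\X_\cA^\top)^\dagger\mathbf 1=1$ for some index set $\cA$ and some $n\notin\cA$. Fix any of the finitely many pairs $(\cA,n)$. Given the other points, the solutions $\x_n$ of this equation form a hyperplane or the empty set. By Fubini's theorem, the datasets that satisfy it have measure zero. \qed

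\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

Let $\Pm$ be the orthogonal projection onto $V=\operatorname{span}\{\x_n:n\in\cA\}$. For $t\ge3$, define
\[
\q(t)=\what\log t+\z\log\log t,\qquad \rv(t)=\w(t)-\q(t).
\]
Then $e^{-\q(t)^\top\x_n}=t^{-\what^\top\x_n}(\log t)^{-\z^\top\x_n}$. For $n\in\cA$ this equals $1/t$. For $n\notin\cA$ it is summable in $t$, because either $\what^\top\x_n>1$, or $\what^\top\x_n=1$ and $\z^\top\x_n\ge2$.

Let $h_t=\log(t+1)-\log t\in[\frac1{2t},\frac1t]$ and $\delta_t=\log\log(t+1)-\log\log t\in[0,\frac1t]$. The increment of $\rv(t)$ is $\step(t)-h_t\what-\delta_t\z$, so it is square summable. Expanding $\step(t)$ and $\what$,
\begin{equation}\label{eq:incr}
\rv(t+1)-\rv(t)=\sum_{n\in\cA}\big(g_n(t)-\alpha_nh_t\big)\x_n+\sum_{n\notin\cA}g_n(t)\x_n-\delta_t\z .
\end{equation}

\paragraph{Choosing the ball.}
Let $n\in\cA$ and $u=\rv(t)^\top\x_n=(\Pm\rv(t))^\top\x_n$. Eq.~\ref{eq:weights} reads $ce^{-u}\le t\,g_n(t)\le Ce^{-u}$. Using $\frac12\le th_t\le1$ and $e^{|u|}\ge|u|$, we get
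\[
t\big(g_n(t)-\alpha_nh_t\big)u\le
\begin{cases}
C-\alpha_nu/2, & u\ge0,\\
\alpha_n|u|-cu^2, & u<0.
\end{cases}
\]
The right side is a fixed function of $u$, which is bounded above and tends to $-\infty$ as $|u|\to\infty$. Also, $\vv\mapsto\max_{n\in\cA}|\vv^\top\x_n|$ is a norm on $V$. So there is $R>0$, independent of $t$, such that
\begin{equation}\label{eq:restore}
\norm{\Pm\rv(t)}>R\quad\Longrightarrow\quad\sum_{n\in\cA}\big(g_n(t)-\alpha_nh_t\big)\,\rv(t)^\top\x_n\le0 .
\end{equation}
Let $\p(t)$ be the point nearest to $\rv(t)$ in the ball $B=\{\vv\in V:\norm{\vv}\le R\}$, and let $\sv(t)=\rv(t)-\p(t)$. We now bound the inner product of $\sv(t)$ with the two sums in eq.~\ref{eq:incr}.

\paragraph{Points in $\cA$.}
If $\norm{\Pm\rv(t)}\le R$, then $\p(t)=\Pm\rv(t)$, so $\Pm\sv(t)=0$. Otherwise $\p(t)=R\,\Pm\rv(t)/\norm{\Pm\rv(t)}$, so $\Pm\sv(t)$ is a positive multiple of $\Pm\rv(t)$, and eq.~\ref{eq:restore} applies. In both cases,
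\begin{equation}\label{eq:in}
\sum_{n\in\cA}\big(g_n(t)-\alpha_nh_t\big)\,\sv(t)^\top\x_n\le0 .
\end{equation}

\paragraph{Points outside $\cA$.}
Substitute $\w(t)=\q(t)+\p(t)+\sv(t)$ into the upper bound of eq.~\ref{eq:weights}. Since $\norm{\p(t)}\le R$ and $e^{-u}\max(u,0)\le1$,
\begin{equation}\label{eq:out}
g_n(t)\,\sv(t)^\top\x_n\le Ce^{R\norm{\x_n}}\,e^{-\q(t)^\top\x_n},
\end{equation}
and the right side is summable in $t$ for $n\notin\cA$.

\paragraph{Summing.}
Since $\p(t)\in B$, eqs.~\ref{eq:incr}, \ref{eq:in} and \ref{eq:out} give
\begin{align*}
\norm{\sv(t+1)}^2&\le\norm{\rv(t+1)-\p(t)}^2\\
&=\norm{\sv(t)}^2+2\,\sv(t)^\top\big(\rv(t+1)-\rv(t)\big)+\norm{\rv(t+1)-\rv(t)}^2\\
&\le\norm{\sv(t)}^2+2\delta_t\norm{\z}\norm{\sv(t)}+\epsilon_t ,
\end{align*}
where $\epsilon_t\ge0$ is summable. Let $E=\norm{\sv(3)}^2+\sum_{t\geq3}\epsilon_t$. Fix $T\ge3$ and let $M=\max_{3\le t\le T}\norm{\sv(t)}$. Summing up to the time at which this maximum is attained gives
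\[
M^2\le E+2M\norm{\z}\log\log T,\qquad\text{so}\qquad M\le\sqrt E+2\norm{\z}\log\log T .
\]
Finally, $\w(T)-\what\log T=\z\log\log T+\p(T)+\sv(T)$, which has norm at most $3\norm{\z}\log\log T+R+\sqrt E$. \qed

\end{document}
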